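# Sharp Worst-case Rates for Performance Boosting under Model Mismatch

Claude

*Autonomous unpublished manuscript*

**Abstract.** Performance boosting trains the free operator of an Internal Model Control (IMC) scheme, while a small-gain condition keeps the loop stable if the model is wrong. We determine how much performance is lost over a horizon $T$ when the model error has $\ell_p$-gain at most $\epsilon$. We consider Lipschitz, incrementally stable nominal plants, bounded inputs, bounded independent disturbances, and initial states away from the origin. Losses are bounded and Lipschitz in the supremum norm. For every such plant we prove matching upper and lower bounds, in the worst case over losses and disturbance laws. For $p=2$, up to constants and a cap at one, the best certified controller loses $T^{1/2}\epsilon$, and certainty equivalence loses $T\epsilon$. If the gain is certified incrementally, as in Lipschitz-bounded recurrent networks, the best controller loses $T^{3/4}\epsilon^{1/2}$. Exact minimization of the nominal cost under an optimally tuned incremental gain bound loses $T^{2/3}\epsilon^{1/3}$. If that bound is instead set to order $1/\epsilon$, as the stability condition allows, the loss need not vanish with $\epsilon$, even on one fixed scalar problem.

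## I. Introduction

A learned controller is designed on a model and runs on a plant that differs from it. Furieri, Galimberti and Ferrari-Trecate [1] give a design method that preserves stability in this situation. Their controller reconstructs the disturbance with the model and feeds it to a free stable operator $\mathcal M$, which is trained on a general finite-horizon loss. If the model error has gain $\epsilon$, their small-gain condition admits every $\mathcal M$ with gain below a threshold of order $1/\epsilon$. The restriction on the gain therefore disappears as the model improves. They leave open how much the error degrades optimal performance.

This paper addresses that question: as a function of the model error and the horizon, how close can a certified controller come to the optimum of the true plant?

One line of earlier work bounds the effect of model errors on optimal control. In linear-quadratic problems, robust synthesis loses $O(\epsilon)$ [2], [3], and certainty equivalence loses $O(\epsilon^2)$ [4]. Nonlinear extensions rely on smooth parametric problems [5] or on twice differentiable value functions [6]. For path-dependent costs, [7] and [8] study sensitivity and dynamic programming under adapted Wasserstein perturbations. A gap between nominal and robust policies is known for finite Markov decision processes [9]. These results do not quantify the cost of a gain constraint on a nonlinear operator $\mathcal M$.

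A second line concerns that constraint. The Recurrent Equilibrium Networks (RENs) used in [1] enforce a prescribed gain by bounding the *incremental* gain, that is, the Lipschitz constant [10], [11]. Magnitude-and-direction policies [12] enlarge the class by bounding only the size of the input. The trade-off between gain and flexibility is noted qualitatively in [13]. Lipschitz policies are known to be near-optimal for controlled diffusions when their constants may grow [14], [15], and [16] gives performance and robustness bounds for Lipschitz imitation of an expert. To our knowledge, matching bounds in the horizon and the model error were not available for the scheme of [1].

### A. Contributions

Section II states the assumptions: a Lipschitz, incrementally stable nominal plant, bounded inputs, bounded independent disturbances, an initial state away from the origin, and a bounded loss that is Lipschitz in the supremum norm. The mismatch is any strictly causal operator of gain at most $\epsilon$.

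For every such plant, $T\ge8$ and small $\epsilon$, the worst-case suboptimality over losses and disturbance laws has the following order, each entry being capped at one.

| Certificate on $\mathcal M$ | Best design | Design on the nominal model |
|---|---|---|
| Finite gain | $\epsilon T^{1/p}$ | $\epsilon T$ |
| Incremental gain | $(\epsilon T^{1+1/p})^{1/2}$ | $(\epsilon T^{1+2/p})^{1/3}$ |

The top right entry refers to certainty equivalence. The bottom right entry refers to exact nominal minimizers with the best choice of gain bound.

Section III proves the first row, whose upper bounds adapt standard dynamic programming arguments. The main results are in the second row. Section IV proves the square-root law. For $p=2$, its lower bound applies to Lipschitz-certified RENs of any size, however they are trained. Section V proves the cube-root law and shows that the gain should scale as $\epsilon^{-2/3}$, well below the certified limit. Section VI gives a fixed scalar problem on which, at a gain of order $1/\epsilon$, the training cost tends to zero and the true cost does not.

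### B. Notation

**Signals and operators:** We fix $p\in\{1,2,\dots,\infty\}$, with $1/\infty=0$. The Euclidean norm is $|\cdot|$, and $\|x\|_p$ is the $\ell_p$ norm of $(|x_t|)_t$. We write $x_{t:0}=(x_0,\dots,x_t)$. The gain of an operator is $\gamma(\cdot)$, where the norm of a pair is the sum of the two norms. Gain bounds of causal operators also hold for truncated signals. Inside a loss, all signals are truncated to $0,\dots,T$. All maps are Borel.

**Scalars:** We set $y_+=\max\{y,0\}$ and $\operatorname{sign}0=1$. The clipping of $y$ to $[-\lambda,\lambda]$ is $[y]_\lambda$. The symbols $c,C$ denote positive constants that depend only on the state dimension $n$ and on the constant $G$ below.

## II. The Price-of-mismatch Problem

Following [1], consider the plant and IMC controller

$$x=\hat F(x,u)+\Delta(x,u)+w,\qquad v=x-\hat F(x,u),\qquad u=\mathcal M(v),\tag{1}$$

with $x_t\in\mathbb R^n$ and $w_0=x_0$. The model $\hat F$ and the mismatch $\Delta$ are strictly causal, and $v$ is the reconstructed disturbance. Let $\hat{\mathcal F}$ and $\mathcal F$ be the maps $(u,w)\mapsto x$ of the nominal and true plants.

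A *policy* is a causal operator $\mathcal M$ whose outputs $u_t$ lie in the closed unit ball $\mathbb U\subset\mathbb R^m$. Given the past inputs, $v_{t:0}$ and $x_{t:0}$ determine each other. Hence (1) covers all causal state feedbacks with values in $\mathbb U$.

**Assumption 1.** We have $\hat F(0,0)=0$, and there is $G\ge1$ such that, for $A\in\{\hat F,\hat{\mathcal F}\}$ and $q\in\{p,\infty\}$,

$$\|A(a,b)-A(a',b')\|_q\le G\,(\|a-a'\|_q+\|b-b'\|_q).$$

This holds for every asymptotically stable linear time-invariant plant. It also holds for $x_t=\hat f(x_{t-1},u_{t-1})+w_t$ if $\hat f(0,0)=0$ and $\hat f$ is Lipschitz and a uniform contraction in $x$.

**Definition 1.** A *task* consists of a loss and a disturbance law with the following properties.

1. The loss $L(x_{T:0},u_{T:0})$ takes values in $[0,1]$, and $|L(x,u)-L(x',u')|\le\|x-x'\|_\infty+\|u-u'\|_\infty$.
2. The disturbances $w_0,\dots,w_T$ are independent, with $|w_t|\le1$ and $|w_0|\ge1/2$.

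After scaling, such losses include time averages of bounded Lipschitz stage costs. They also include the nested minima and maxima of bounded Lipschitz predicates that arise from temporal logic in [1].

Throughout, Assumption 1 holds and $0<\epsilon\le1/(2G)$. Except in Section VI, $T\ge8$. A mismatch is *admissible* if $\gamma(\Delta)\le\epsilon$. Let $J_\Delta(\mathcal M)$ be the expected loss in (1), and let $J^*_\Delta$ be its infimum over all policies. The *regret* of a policy is

$$R(\mathcal M)=\sup_{\gamma(\Delta)\le\epsilon}\big(J_\Delta(\mathcal M)-J^*_\Delta\big)\in[0,1].$$

Theorem 3 of [1] states that (1) is $\ell_p$-stable if the gains involved are finite and

$$\gamma(\mathcal M)\,\gamma(\Delta)\,(\gamma(\mathcal F)+1)<1.\tag{2}$$

Since $x=\hat{\mathcal F}(u,w+\Delta(x,u))$, Assumption 1 gives $\gamma(\mathcal F)\le3G$. Thus (2) holds for all admissible $\Delta$ when $\gamma(\mathcal M)$ is at most

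$$\bar\Lambda=\frac1{8G\epsilon}.$$

Conversely, it holds for all admissible $\Delta$ only if $\gamma(\mathcal M)<1/\epsilon$.

Let $\mathcal G_\Lambda$ be the set of policies with $\gamma(\mathcal M)\le\Lambda$. Let $\mathcal I_\Lambda\subset\mathcal G_\Lambda$ be the set of policies with $\mathcal M(0)=0$ and

$$\|\mathcal M(v)-\mathcal M(v')\|_p\le\Lambda\|v-v'\|_p.\tag{3}$$

**Problem 1.** Find, in the worst case over tasks, the smallest regret in $\mathcal G_{\bar\Lambda}$ and in $\mathcal I_{\bar\Lambda}$, and the regret incurred by optimizing on the nominal model.

We first remove the plant from the problem. Put

$$K=2G,\qquad D=12G\epsilon T^{1/p},\qquad \eta=\epsilon/K,\qquad g(v,u)=L(\hat{\mathcal F}(u,v),u).$$

The loss realized in (1) equals $g(v,u)$, whatever the mismatch.

**Lemma 1.** The following statements hold.

1. $|g(v,u)-g(v',u')|\le K(\|v-v'\|_\infty+\|u-u'\|_\infty)$.
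2. For every policy and admissible $\Delta$, we have $v=w+d$, where $d_0=0$, $d_t$ is a function of $w_{t-1:0}$, and $\|d_{T:0}\|_p\le D$.
3. $J^*_\Delta\ge J^*_0-KD$ for every admissible $\Delta$.
4. Let $\varphi(v,u)\in[0,1]$ satisfy the bound in 1) with constant one. Then $g=\varphi/K$ for some loss as in Definition 1. If $H$ is strictly causal and $\gamma(H)\le\eta$, then $d=H(v)$ is produced by an admissible mismatch.

*Proof.* Statement 1) follows from Assumption 1.

For 2), set $d=\Delta(x,u)$. Strict causality and finite gain give the first two properties. On the horizon,

$$\|d\|_p\le\epsilon\big(G\|u\|_p+G\|w\|_p+G\|d\|_p+\|u\|_p\big).$$

As $\epsilon G\le1/2$, we obtain $\|d\|_p\le6G\epsilon(T+1)^{1/p}\le D$.

For 3), the closed-loop map $\pi:w\mapsto u$ on the true plant is itself a policy. Hence $\mathbb E\,g(w+d,\pi(w))\ge J_0(\pi)-KD\ge J_0^*-KD$.

For 4), take $L(x,u)=\varphi(x-\hat F(x,u),u)/K$ and $\Delta(x,u)=H(x-\hat F(x,u))$, and use $1+G\le K$. ∎

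All lower bounds below are built through statement 4). Their disturbances, losses and mismatches involve only the first coordinates of $v_t$ and $u_t$. Restricting a policy to these coordinates, or extending a scalar policy by zeros, preserves its costs and gain bounds. We therefore write these constructions with $n=m=1$.

## III. Performance Limits of Gain-bounded Controllers

Write $z_t=(v_{t:0},u_{t:0})$. For $\delta\ge0$, define $V^\delta_T=g$ and

$$V^\delta_{t-1}(z_{t-1})=\max_{|d|\le\delta}\ \mathbb E_{w_t}\ \min_{u_t\in\mathbb U}V^\delta_t(z_{t-1},w_t+d,u_t),\qquad t=T,\dots,0.\tag{4}$$

This is a robust dynamic programming recursion [8], [17]. Minima, maxima and expectations preserve the Lipschitz bound of $g$, so Borel minimizers exist.

A policy is *$\delta$-greedy* if it selects a minimizer in (4) at every history with $|v_0|\ge1/2$, and outputs zero when $t>T$ or $|v_0|<1/2$. Its gain is at most $4T^{1/p}$, so it belongs to $\mathcal G_{\bar\Lambda}$ whenever $\epsilon T^{1/p}\le1/(32G)$.

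The $0$-greedy policies are called *certainty equivalent*. At each step they act optimally for the nominal model, given what has been observed. By ordinary dynamic programming, their nominal cost is $V^0_{-1}=J^*_0$.

**Theorem 1.** The following statements hold.

1. For every task, some $\mathcal M\in\mathcal G_{\bar\Lambda}$ has $R(\mathcal M)\le C\epsilon T^{1/p}$. For some task, every policy has $R(\mathcal M)\ge c\min\{1,\epsilon T^{1/p}\}$.
2. For every task, every certainty-equivalent policy has $R(\mathcal M)\le C\epsilon T$. For some task, every such policy has $R(\mathcal M)\ge c\min\{1,\epsilon T\}$.

*Proof.* *Upper bound in 1).* We claim that

$$V^\delta_t(v,u)\le V^0_t(v',u)+K\delta\quad\text{whenever }\|v-v'\|_\infty\le\delta.$$

For $t=T$ this is Lemma 1. Appending $w_t+d$ to $v$ and $w_t$ to $v'$ keeps their distance at most $\delta$. So the claim passes from $t$ to $t-1$ through (4). In particular, $V^D_{-1}\le J^*_0+KD$.

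Run a $D$-greedy policy on any admissible plant. The variable $w_t$ is independent of $(z_{t-1},d_t)$, and $|d_t|\le D$. Hence

$$\mathbb E[V^D_t(z_t)\mid w_{t-1:0}]\le V^D_{t-1}(z_{t-1}).$$

It follows that $J_\Delta\le V^D_{-1}$, and Lemma 1 gives $R\le2KD$. This policy lies in $\mathcal G_{\bar\Lambda}$ unless $\epsilon T^{1/p}>1/(32G)$. In that case $\mathcal M=0$ meets the bound.

*Lower bound in 1).* Let $w=(1,\dots,1,0)$ and $\varphi=\min\{1,|v_T-u_{T-1}|\}$. Put $a=\min\{1,\eta T^{1/p}\}$. Consider the two mismatches whose only nonzero entry is

$$d_T=\pm\frac aT\sum_{t<T}v_t.$$

By Hölder's inequality their gain is at most $\eta$. They give $v_T=\pm a$, and $J^*_\Delta=0$ for each. A policy chooses the same $u_{T-1}$ in both cases, so its cost is at least $a/K$ in one of them.

*Upper bound in 2).* We telescope as in the simulation lemma [18]. Under a $0$-greedy policy,

$$\mathbb E[V^0_t(z_t)\mid w_{t-1:0}]\le V^0_{t-1}(z_{t-1})+K|d_t|.$$

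Since $\sum_{t=1}^T|d_t|\le T^{1-1/p}D$, we get $R\le K(T^{1-1/p}+1)D\le C\epsilon T$.

*Lower bound in 2).* Let $w_t=1$ for all $t$, put $\alpha=\min\{\eta/2,1/(4T)\}$, and set

$$\varphi=\min\Big\{1,\ \min_{1\le j\le T}\Big(j\alpha+|v_j-1|+\max_{0\le t\le T}|u_t-\mathbf 1_{t\ge j}|\Big)\Big\}.$$

The controller must switch on at some time $j$, and waiting costs $\alpha$ per step. The mismatch $d_t=2\alpha[v_{t-1}]_1$ has gain at most $\eta$ and gives $v_t=1+2\alpha$ for $t\ge1$. Switching at $j=1$ shows that $J^*_\Delta\le3\alpha/K$.

Suppose that $t<T$ and $u_0=\dots=u_{t-1}=0$. The nominal model predicts $v_j=1$ for $j>t$, so

$$KV^0_t(z_t)=\min\{1,\ (t+2)\alpha+|u_t-1|,\ (t+1)\alpha+|u_t|\},$$

with the middle term absent if $t=0$. The unique minimizer is $u_t=0$. By induction, the policy waits until time $T$ and pays at least $(T+2)\alpha/K$. Thus $R\ge(T-1)\alpha/K$. ∎

The lower bound in 1) holds for all policies. Hence no sharpening of condition (2) can improve the first rate.

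**Remark 1 (Independence is needed).** Let $w_0=1$, $w_1=\zeta\eta$ and $w_2=\zeta$, for a uniform random sign $\zeta$. Take $\varphi=\min\{1,|v_2-u_1|\}$ and the two mismatches whose only nonzero entry is $d_1=\pm\eta v_0$. Each has $J^*_\Delta=0$. The observation $v_1=0$ has probability $1/2$ under both, but corresponds to opposite values of $\zeta$. So every policy has regret at least $1/(4K)$, however small $\epsilon$ is.

## IV. Beyond Finite Gain: the Price of an Incremental Certificate

Greedy policies may jump between distant input sequences. Under (3), each jump must be spread over a range of disturbances, and the intermediate inputs can be costly. We show that the resulting regret has order

$$e(\Lambda)=\min\big\{1,\ (T^{1+1/p}/\Lambda)^{1/2}\big\}.$$

### A. A task with many lasting decisions

Let $k=\lfloor T/8\rfloor\ge T/16$. There is a map $\Gamma:\{\pm1\}^k\to\{\pm1\}^T$ such that $\Gamma_t(b)=b_t$ for $1\le t\le k$, and any two of its words differ in at least $T/8$ positions.

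This is Gilbert's argument [19]. By Hoeffding's inequality, a Hamming ball of radius $(T-k)/4$ fills at most a fraction $e^{-(T-k)/8}\le2^{-k}$ of $\{\pm1\}^{T-k}$. We can thus choose greedily $2^k$ words at mutual distance greater than $(T-k)/4\ge T/8$, and append one to each $b$.

Define

$$\varphi_\Gamma(v,u)=\min\Big\{1,\ \min_{b\in\{\pm1\}^k}\max\Big\{\max_{1\le t\le T}|u_t-\Gamma_t(b)|,\ \max_{1\le t\le k}(-b_tv_t)_+\Big\}\Big\}.\tag{5}$$

This loss is of temporal logic type. It asks the controller to choose a side at each of the first $k$ steps according to the disturbance, and then to follow the route that those choices determine. The causal law $u_t=\Gamma_t(\operatorname{sign}v_1,\dots,\operatorname{sign}v_k)$ has zero loss for every $v$.

**Lemma 2.** For every $\Lambda>0$ there is $h\in(0,1]$ with the following property. Let $w$ be uniform on $[-h,h]^k$. Let $u:[-h,h]^k\to[-1,1]^T$ be $\Lambda$-Lipschitz for the $\ell_p$ norms, with $u_t$ depending only on $w_1,\dots,w_t$ for $t\le k$. Then

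$$\mathbb E\,\varphi_\Gamma(w,u(w))\ge e(\Lambda)/1536.$$

*Proof.* Put

$$\rho=\frac{(T/8)^{1/p}}{\Lambda},\qquad h=\min\{1,\sqrt{k\rho}\},\qquad N=4\Big\lceil\frac h{2\rho}\Big\rceil.$$

Then $h\ge e(\Lambda)/12$, so it suffices to prove $\mathbb E\,\varphi_\Gamma\ge h/128$.

Let $B_t(w)=\operatorname{sign}u_t(w)$ for $t\le k$. Call $w$ *bad* if $\varphi_\Gamma(w,u(w))\ge1/2$. We use two facts.

(a) If $B_t(w)w_t\le-h/2$, then $\varphi_\Gamma\ge h/2$. Indeed, for each $b$ in (5), either $b_t=B_t$ and $-b_tw_t\ge h/2$, or $|u_t-b_t|\ge1$.

(b) If $B(w)\ne B(w')$ and $\|w-w'\|_p\le\rho$, then $w$ or $w'$ is bad. Otherwise $u(w)$ and $u(w')$ are at supremum distance less than $1/2$ from $\Gamma(B(w))$ and $\Gamma(B(w'))$, respectively. They then differ by more than one in at least $T/8$ positions. This gives $\|u(w)-u(w')\|_p>\Lambda\rho$, a contradiction.

Write

$$w_t=-h+\frac{2h}N(j_t+\theta_t),$$

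where $j_t\in\{0,\dots,N-1\}$ and $\theta_t\in[0,1)$ are uniform and all independent. Let $S_t$ be the event that, for the realized $w_1,\dots,w_{t-1},\theta_t$, the sign $B_t$ is the same for all $N$ values of $j_t$.

On $S_t$, a quarter of these values give $B_tw_t\le-h/2$. If $\mathbb P(S_t)\ge1/2$ for some $t$, then (a) yields $\mathbb E\,\varphi_\Gamma\ge h/16$, and we are done.

Assume now that $\mathbb P(S_t)<1/2$ for all $t$. Outside $S_t$, let $j^*_t$ be the first index such that $B_t$ differs at $j^*_t$ and $j^*_t+1$. Define

$$A_t=S_t^c\cap\{j_t\in\{j^*_t,j^*_t+1\}\}.$$

By causality, $A_t$ is determined by $w_1,\dots,w_t$. Moreover,

$$\mathbb P(A_t)\ge\frac1N,\qquad \mathbb P(A_t\mid w_1,\dots,w_{t-1})\le\frac2N.\tag{6}$$

Fix all variables other than $j_t$, outside $S_t$. The two resulting points of $A_t$ are equally likely, have different $B_t$, and are at distance $2h/N\le\rho$. By (b), one of them is bad. Hence $\mathbb P(A_t\cap\{\text{bad}\})\ge1/(2N)$.

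Let $Z=\sum_{t=1}^k\mathbf 1_{A_t}$ and $\mu=k/N$. We have shown that $\mathbb E[Z\mathbf 1_{\rm bad}]\ge\mu/2$. From (6), $\mathbb P(A_s\cap A_t)\le4/N^2$ for $s<t$, so $\mathbb E Z^2\le2\mu+4\mu^2$. The Cauchy–Schwarz inequality gives

$$\mathbb P(\text{bad})\ge\frac{\mu^2/4}{2\mu+4\mu^2}=\frac\mu{8+16\mu}.$$

Finally, $h^2\le k\rho$ and $h\le1$ imply $1/\mu\le2h/(k\rho)+4/k\le6/h$. Therefore $\mathbb P(\text{bad})\ge h/64$ and $\mathbb E\,\varphi_\Gamma\ge h/128$. ∎

### B. The square-root law

The matching controller acts on a randomly shifted grid and is switched off continuously near the cell boundaries. This device comes from Lipschitz extension by random partitions [20]. Here it is applied causally, with a margin for the mismatch.

**Theorem 2.** The following statements hold.

1. For every task and $0<\Lambda\le\bar\Lambda$, some $\mathcal M\in\mathcal I_\Lambda$ has $R(\mathcal M)\le Ce(\Lambda)$.
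2. For every $\Lambda>0$, there is a task on which every policy satisfying (3) has $R(\mathcal M)\ge J_0(\mathcal M)-J_0^*\ge ce(\Lambda)$.

In particular, the smallest regret in $\mathcal I_{\bar\Lambda}$ has worst-case order $\min\{1,(\epsilon T^{1+1/p})^{1/2}\}$.

*Proof.* For 2), use the loss (5). Take $w_0=1$, take $w_1,\dots,w_k$ as in Lemma 2, and set the other disturbances to zero. Then $J^*_0=0$ and Lemma 2 applies.

For 1), put $r=(T+1)^{1/p}/\Lambda$ and $h=\sqrt{(T+1)r}$. Then

$$D\le2r,\qquad h\le2(T^{1+1/p}/\Lambda)^{1/2}.\tag{7}$$

Since $R\le1$, it suffices to achieve $R\le Ch$. If $h\sqrt n\ge1/2$, take $\mathcal M=0$. Assume from now on that $h\sqrt n<1/2$, so that $r\le h$.

*Step 1: choosing the grid.* For $\theta\in[0,h]$, let $\Sigma\subset\mathbb R^n$ be the set of points with a coordinate in $\theta+h\mathbb Z$. If $\theta$ is uniform, a fixed point lies within $3r$ of $\Sigma$ with probability at most $6nr/h$. We can therefore fix $\theta$ such that the event

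$$\Omega=\{\operatorname{dist}(w_t,\Sigma)\ge3r\text{ for all }t\le T\}$$

has probability at least $1-6n(T+1)r/h=1-6nh$. Let $Q(y)$ be the half-open grid cube that contains $y$.

*Step 2: quantizing an optimal policy.* Let $\pi$ attain $J^*_0$. For each $t$ and each of the finitely many cubes $Q$ with $\mathbb P(w_t\in Q)>0$, draw a point $\xi_{t,Q}$ from the law of $w_t$ conditioned on $Q$. All draws are independent of each other and of $w$.

Set $w'_t=\xi_{t,Q(w_t)}$. By independence over time, $w'$ has the same law as $w$. Also $\|w'-w\|_\infty\le h\sqrt n$. Hence

$$\mathbb E\,g(w,\pi(w'))\le J^*_0+Kh\sqrt n.\tag{8}$$

Fix a realization of the points $\xi_{t,Q}$ for which (8) holds. Define

$$a_t(v)=\pi_t(\xi_{0,Q(v_0)},\dots,\xi_{t,Q(v_t)})$$

if all these points are defined, and $a_t(v)=0$ otherwise.

*Step 3: enforcing the incremental gain.* Set $\mathcal M_t=0$ for $t>T$. For $t\le T$, set

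$$\mathcal M_t(v)=\lambda_t(v)\,a_t(v),\qquad \lambda_t(v)=\min\Big\{1,\ \frac1r\min_{s\le t}\operatorname{dist}(v_s,\Sigma)\Big\}.$$

The cube $Q(0)$ has diameter less than $1/2$, so $\mathbb P(w_0\in Q(0))=0$. Thus $\mathcal M(0)=0$.

Take two signals $v,v'$. If $Q(v_s)=Q(v'_s)$ for all $s\le t$, then

$$|\mathcal M_t(v)-\mathcal M_t(v')|\le|\lambda_t(v)-\lambda_t(v')|\le\|v-v'\|_\infty/r.$$

Otherwise the segment from $v_s$ to $v'_s$ meets $\Sigma$ for some $s\le t$, and

$$|\mathcal M_t(v)-\mathcal M_t(v')|\le\lambda_t(v)+\lambda_t(v')\le|v_s-v'_s|/r.$$

Taking the $\ell_p$ norm over $t\le T$ gives (3). Hence $\mathcal M\in\mathcal I_\Lambda$.

*Step 4: bounding the true cost.* For every admissible mismatch, $|v_t-w_t|\le D\le2r$. On $\Omega$, each $v_t$ thus lies in $Q(w_t)$ at distance at least $r$ from $\Sigma$. Consequently $u=\pi(w')$ almost surely on $\Omega$. Since $0\le g\le1$,

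$$J_\Delta(\mathcal M)\le J^*_0+Kh\sqrt n+KD+6nh.$$

Lemma 1 and $D\le2h$ give $R(\mathcal M)\le Ch$. ∎

The exponent $1+1/p$ has two sources. The factor $T$ counts the decisions, and $T^{1/p}$ is the distance between the input sequences that two different decisions require.

Statement 2) does not require $\mathcal M(0)=0$. For $p=2$ it therefore covers every REN with Lipschitz bound at most $1/\epsilon$, with any time-varying biases and with output projected onto $\mathbb U$. On the same task, a discontinuous policy of gain at most $4T^{1/p}$ has zero loss on every admissible plant. This quantifies what non-incremental parametrizations such as [12] can gain.

**Remark 2 (When the incremental bound is unavoidable).** Suppose a policy is restarted every $T+1$ steps. Require that, for every admissible mismatch, two bounded disturbance sequences differing at finitely many times give inputs whose difference tends to zero. Then (3) must hold on a window with $\Lambda=1/\epsilon$, so statement 2) applies to any architecture.

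The argument is a converse small-gain construction in the spirit of [21]. Suppose two windows $a\ne b$ satisfy $\|a-b\|_p\le\epsilon\|\mathcal M(a)-\mathcal M(b)\|_p$. By the Hahn–Banach theorem, a linear map $H$ of norm at most $\epsilon$ sends $\mathcal M(a)-\mathcal M(b)$ to $a-b$. Let the mismatch in each window be $H$ applied to the inputs of the previous window. Let $w$ equal $b-H\mathcal M(b)$ in every window after the first. If the first window of $w$ is $a$, then every window of $v$ is $a$, and likewise for $b$. The difference of the inputs does not tend to zero.

## V. Training on the Nominal Model: Choosing the Gain

When the dynamics are uncertain, [1] trains $\mathcal M$ on the nominal model. We study the ideal form of this procedure, with exact expectations and exact optimization over $\mathcal I_\Lambda$. Let

$$\mathcal N_\Lambda=\operatorname*{arg\,min}_{\mathcal M\in\mathcal I_\Lambda}J_0(\mathcal M).$$

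Only the outputs up to time $T$ matter, so this set is nonempty by the Arzelà–Ascoli theorem and dominated convergence.

### A. Where nominal training places a transition

For $y\in\mathbb R$ and $|u|\le1$, define

$$\psi(y,u)=\tfrac12\big(1-|u|+|[y]_1|-u[y]_1\big).$$

This function takes values in $[0,1]$ and is $1$-Lipschitz in each argument. It satisfies $\psi(y,\operatorname{sign}y)=0$ and $\psi(y,u)\ge(1-|u|)/2$. It models passing an obstacle at $u=0$ on the side favored by a gust $y$.

Let $\nu$ be the law that equals zero with probability $1/2$ and is otherwise uniform on $[-1,1]$. Put $\Psi(\kappa)=\int\psi(y,\kappa(y))\,d\nu(y)$. The next lemma shows that minimizing $\Psi$ places the transition between the two sides next to the most likely disturbance.

**Lemma 3.** Let $\Lambda\ge6$, and let $\kappa$ minimize $\Psi$ among $\Lambda$-Lipschitz functions $\mathbb R\to[-1,1]$. Then $\Psi(\kappa)\le1/(4\Lambda)$ and

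$$\psi(a,\kappa(a))+\psi(-a,\kappa(-a))\ge\frac{\Lambda a}2\qquad\text{for }0\le a\le\frac1{2\Lambda}.\tag{9}$$

*Proof.* Let $I(\kappa)=\int_{-1}^12\psi(y,\kappa(y))\,dy$, so that $\Psi(\kappa)=\frac12\psi(0,\kappa(0))+\frac18I(\kappa)$. For $|y|\le1$,

$$2\psi(y,u)=(1+|y|)(1-|u|)+2|uy|\,\mathbf 1_{uy<0}.\tag{10}$$

For a fixed sign of $u$, this is nonincreasing in $|u|$.

For $1/\Lambda\le z\le1/2$, let $\tau_z(y)=\min\{1,\Lambda|y-z|\}$ and

$$\Phi(z)=\int_{-1}^1(1+|y|)(1-\tau_z(y))\,dy+2\int_0^zy\,\tau_z(y)\,dy.$$

The first integral equals $(1+z)/\Lambda$ and the second is nondecreasing in $z$. So $\Phi$ is strictly increasing.

The ramp $y\mapsto[\Lambda y-1]_1$ has zero loss at $y=0$, and its integral $I$ equals $\Phi(1/\Lambda)$. By optimality,

$$I(\kappa)\le8\Psi(\kappa)\le\Phi(1/\Lambda)=\frac1\Lambda+\frac4{3\Lambda^2}<\min\Big\{\frac14,\frac2\Lambda\Big\}.\tag{11}$$

This proves the first claim.

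Suppose $\kappa$ has no zero in $[-1/2,1/2]$. Then $y\kappa(y)<0$ on $(0,1/2)$ or on $(-1/2,0)$. On that interval $2\psi\ge2|y|$, so $I(\kappa)\ge1/4$, contradicting (11).

Let $z$ be a zero of smallest modulus. Replacing $\kappa(y)$ by $-\kappa(-y)$ changes neither $\Psi$ nor (9), so assume $z\ge0$. Then $|\kappa|\le\tau_z$.

Suppose $z>1/\Lambda$. The sign of $\kappa$ is constant on $(-z,z)$, so $y\kappa(y)<0$ on $(0,z)$ or on $(-z,0)$. Using (10) and $\tau_z(-y)\ge\tau_z(y)$ for $y\ge0$, we get $I(\kappa)\ge\Phi(z)>\Phi(1/\Lambda)$. This again contradicts (11).

Thus $0\le z\le1/\Lambda$. For $0\le a\le1/(2\Lambda)$, it follows that $|\kappa(a)|\le\Lambda|a-z|\le1-\Lambda a$, which gives (9). ∎

### B. The cube-root law

Define

$$\beta(\Lambda)=\min\{1,\ e(\Lambda)+\Lambda\epsilon T^{1/p}\},\qquad \sigma=\min\{1,\ (\epsilon T^{1+2/p})^{1/3}\}.$$

**Theorem 3.** The following statements hold.

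1. For every task and $0<\Lambda\le\bar\Lambda$, every $\mathcal M\in\mathcal N_\Lambda$ has $R(\mathcal M)\le C\beta(\Lambda)$. The certified choice $\Lambda^\star=\sigma T^{-1/p}\bar\Lambda$ gives $R(\mathcal M)\le C\sigma$.
2. For every $\Lambda>0$, there is a task on which every $\mathcal M\in\mathcal N_\Lambda$ has $R(\mathcal M)\ge c\beta(\Lambda)$.
3. There is a task, independent of $\Lambda$, on which $R(\mathcal M)\ge c\sigma$ for all $\Lambda>0$ and all $\mathcal M\in\mathcal N_\Lambda$.

*Proof.* *Upper bound.* We may assume $e(\Lambda)<1$. Theorem 2 and optimality give $J_0(\mathcal M)\le J^*_0+Ce(\Lambda)$. By (3) and Lemma 1,

$$J_\Delta(\mathcal M)=\mathbb E\,g(w+d,\mathcal M(w+d))\le J_0(\mathcal M)+K(1+\Lambda)D.$$

Hence $R(\mathcal M)\le Ce(\Lambda)+2KD+K\Lambda D$. By (7), $D\le4T^{1/p}/\Lambda\le4e(\Lambda)$, so $R(\mathcal M)\le C\beta(\Lambda)$.

If $\sigma<1$, then $T^{1+1/p}/\Lambda^\star=8G\sigma^2$ and $\Lambda^\star\epsilon T^{1/p}=\sigma/(8G)$, so $\beta(\Lambda^\star)\le C\sigma$. The case $\sigma=1$ is trivial. This proves 1).

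*The hard task.* Fix $\Lambda_0>0$, and let $h$ be given by Lemma 2 for $\Lambda_0$. Take independent disturbances as follows:

- $w_0$ is uniform on $\{\pm1\}$;
- $w_1,\dots,w_k$ are uniform on $[-h,h]$;
- $w_t=1$ for $k<t<T$;
- $w_T$ has law $\nu$.

With $\chi(y)=\min\{1,y_+\}$, let

$$\varphi(v,u)=\tfrac12\big(\chi(-v_0)\,\varphi_\Gamma(v,u)+\chi(v_0)\,\psi(v_T,u_T)\big).$$

This function satisfies the hypothesis of Lemma 1. The initial state selects one of two losses, each of which a causal policy can make identically zero. Hence $J^*_\Delta=0$ for every admissible $\Delta$.

*Small gains.* Condition on $w_0=-1$ and on $w_T$. Lemma 2 gives

$$R(\mathcal M)\ge c\,e(\Lambda_0)\qquad\text{for all }\Lambda\le\Lambda_0,\ \mathcal M\in\mathcal I_\Lambda.\tag{12}$$

*Large gains.* We claim that

$$R(\mathcal M)\ge c\min\{1,\Lambda\epsilon T^{1/p}\}\qquad\text{for all }\Lambda\ge T^{1+1/p},\ \mathcal M\in\mathcal N_\Lambda.\tag{13}$$

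Such a gain satisfies $\Lambda\ge6$ and $\Lambda\ge(T+1)^{1/p}$. Let $\kappa^*$ be a minimizer as in Lemma 3, which exists by the Arzelà–Ascoli theorem. Define a competitor that vanishes after time $T$ and, for $t\le T$, equals

$$\tilde{\mathcal M}_t(v)=\big[\mathcal M_t(-1,v_1,\dots,v_t)\big]_{\chi(-v_0)}+\mathbf 1_{t=T}\,\big[\kappa^*(v_T)\big]_{\chi(v_0)}.$$

Clipping satisfies $|[y]_\lambda-[y']_{\lambda'}|\le\max\{|y-y'|,|\lambda-\lambda'|\}$. So if $v,v'$ both lie in $\{v_0\le0\}$ or both lie in $\{v_0\ge0\}$, then

$$\|\tilde{\mathcal M}(v)-\tilde{\mathcal M}(v')\|_p^p\le\Lambda^p\sum_{t\ge1}|v_t-v'_t|^p+(T+1)|v_0-v'_0|^p\le\Lambda^p\|v-v'\|_p^p.$$

For $p=\infty$ the same bound holds with maxima in place of sums. Splitting a segment where it crosses $\{v_0=0\}$ extends the bound to all pairs. Since $\tilde{\mathcal M}(0)=0$, we have $\tilde{\mathcal M}\in\mathcal I_\Lambda$.

For $\omega=(w_1,\dots,w_k)$, let $\kappa_\omega(y)=\mathcal M_T(1,\omega,1,\dots,1,y)$. The policies $\mathcal M$ and $\tilde{\mathcal M}$ agree on the horizon when $v_0=-1$. Optimality of $\mathcal M$ therefore gives $\mathbb E\,\Psi(\kappa_\omega)\le\Psi(\kappa^*)$. Each $\kappa_\omega$ is $\Lambda$-Lipschitz, so almost every $\kappa_\omega$ minimizes $\Psi$.

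Put $a=\frac12\min\{1/\Lambda,\eta T^{1/p}\}$. Consider the two mismatches $\Delta_\pm$ whose only nonzero entry is

$$d_T=\pm\frac a{T-1-k}\sum_{k<t<T}v_t.$$

They are admissible because $T-1-k\ge T/2$. The event $\{w_0=1,\ w_T=0\}$ has probability $1/4$, and on it $v_T=\pm a$. By (9),

$$J_{\Delta_+}(\mathcal M)+J_{\Delta_-}(\mathcal M)\ge\frac1{2K}\cdot\frac14\cdot\frac{\Lambda a}2.$$

Hence $R(\mathcal M)\ge\Lambda a/(32K)$, which proves (13).

*Conclusion.* For 2), take $\Lambda_0=\Lambda$. If $\Lambda<T^{1+1/p}$, then $e(\Lambda)=1$ and (12) suffices. Otherwise, combine (12) and (13).

For 3), take $\Lambda_0=T^{1+1/p}/\sigma^2$, so that $e(\Lambda_0)=\sigma$. Inequality (12) covers $\Lambda\le\Lambda_0$. For $\Lambda>\Lambda_0$, inequality (13) applies, and $\Lambda\epsilon T^{1/p}\ge\epsilon T^{1+2/p}/\sigma^2\ge\sigma$. ∎

For $p=2$ and $\epsilon T^2\le1$, the best gain has order $T^{1/6}\epsilon^{-2/3}$. Beyond this value, further increases allowed by (2) worsen the worst-case performance of nominal training. Statement 3) shows that tuning the gain separately for each task does not improve the rate.

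## VI. A Scalar Example: Vanishing Training Cost, Persistent True Cost

The hard tasks above depend on $T$ and $\epsilon$. The failure at gains of order $1/\epsilon$ already occurs on one fixed task, with a single uncertain pole. Consider

$$x_t=a\,x_{t-1}+u_{t-1}+w_t,\qquad|a|\le\epsilon,$$

with nominal value $a=0$. Here $G=1$ and $\bar\Lambda=1/(8\epsilon)$. Take $T=1$, $x_0=1$, $w_1\sim\nu$ and $L=\frac12\psi(x_1-u_0,u_1)$.

**Corollary 1.** Let $\epsilon\le1/48$. Every $\mathcal M\in\mathcal N_{\bar\Lambda}$ has nominal cost at most $\epsilon$, and true cost at least $1/128$ for one of $a=\pm\epsilon$. A policy of gain at most two has zero cost for every $a$.

*Proof.* Every $\bar\Lambda$-Lipschitz $\kappa:\mathbb R\to[-1,1]$ is realized in $\mathcal I_{\bar\Lambda}$ by $u_1=[\kappa(v_1)]_{\chi(v_0)}$, with all other inputs zero. Thus $\mathcal M_1(1,\cdot)$ minimizes $\Psi$. As $\bar\Lambda\ge6$, Lemma 3 bounds the nominal cost by $1/(8\bar\Lambda)=\epsilon$.

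On the true plant, $v_1=w_1+a$, and $w_1=0$ with probability $1/2$. By (9), the costs for $a=\pm\epsilon$ sum to at least $\bar\Lambda\epsilon/8=1/64$.

For the last claim, take $u_1=\mathbf 1_{|v_0|\ge1/2}\operatorname{sign}v_1$ and all other inputs zero. ∎

## VII. Conclusion

For the plants and tasks of Section II, the small-gain condition of [1] admits controllers whose worst-case regret is optimal up to a constant. Certifying the gain incrementally changes the dependence on the model error from linear to a square root. Exact training on the nominal model changes it to a cube root, provided the gain is kept well below its certified limit.

These are worst-case statements, and a fixed smooth or convex task may behave better. The upper bounds of Theorems 2 and 3 concern the full class $\mathcal I_\Lambda$, and we have not shown that certified RENs attain them. The lower bounds of Theorem 3 concern exact nominal minimizers, so they do not exclude gains from early stopping or from training on perturbed models. Under the incremental certificate, Theorem 2 limits any such gain to the square-root rate.
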